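# STRONGLY MONOTONE OPERATORS IN BANACH SPACES WITH AN ARBITRARY POWER OF CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $q>2$, we construct a separable superreflexive real Banach space $E$ with no equivalent $r$-uniformly convex norm for any $r<q$, together with an odd, positively homogeneous bijection $G:E\to E^*$ that is strongly monotone and Hölder continuous on bounded sets. Generalized projections defined by $G$ obey the estimate known in 2-uniformly convex spaces. Thus the quadratic monotonicity inequality places no bound on the power of convexity once the duality map is replaced by a map that is not a gradient. We determine all pairs of optimal monotonicity and convexity exponents of superreflexive spaces. We also show that, for bounded, continuous, strongly monotone variational inequalities on the unit ball of $E$, deterministic methods using $N$ evaluations in the ball cannot beat the error $N^{-1/q}$ by more than a logarithmic factor.

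**Keywords.** Generalized projection; Strongly monotone operator; Uniform convexity; Variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:C\to E^*$ be monotone. The variational inequality problem (VIP) asks for $x\in C$ such that
$$\langle y-x,Ax\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$
Its solution set is denoted by $VI(C,A)$.

Outside Hilbert spaces, projection methods for (1.1) use the duality map $J_p$. They rest on two inequalities of Xu [1], valid in smooth $p$-uniformly convex spaces:
$$\langle x-y,J_px-J_py\rangle\ge c\|x-y\|^p,\tag{1.2}$$
$$\|x\|^p-p\langle x,J_py\rangle+(p-1)\|y\|^p\ge c\|x-y\|^p.\tag{1.3}$$
The methods of Nakajo [2] and Cai et al. [3] require $p=2$. Adamu, Chidume, Kitkuan and Kumam [4] set out to remove this restriction. Their Lemma 3.4 gives, for the generalized projection $\Pi_C$,
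$$\|\Pi_Cx-\Pi_Cy\|\le\kappa\|J_px-J_py\|^{1/(p-1)}.\tag{1.4}$$

**Remark 1.1.** The proof of (1.4) uses only (1.2) and the variational inequality that characterizes $\Pi_C$. It does not use (1.3), nor the fact that $J_p$ is a gradient. One may therefore replace $J_p$ by another monotone map $G$, as in the general resolvents of Bauschke, Wang and Yao [5].

This raises the question of what (1.2) alone says about the space. If a strongly monotone map of linear growth is a gradient, then $E$ has an equivalent 2-uniformly convex norm, by Borwein, Guirao, Hájek and Vanderwerff [6]. The recent comparison of notions of strong monotonicity by Huang, Peng and Tang [7] also assumes 2-uniform convexity. For a general map, one might expect to lose this conclusion but retain $r$-uniform convexity for some fixed $r$.

We prove that there is no such $r$. The optimal power of convexity can be any prescribed $q>2$, while (1.2) and (1.4) hold with $p=2$ for a map that is Hölder continuous on bounded sets (Theorem 3.1 and Corollary 3.1). The optimal exponents in (1.2) and (1.3) are then related only by the obvious inequality (Corollary 3.2). In our spaces, it is the exponent in (1.3) that governs the speed of iterative methods (Theorem 4.1).

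The closest earlier examples known to us are those of Pisier [8] and Pisier and Xu [9], which separate Rademacher type and cotype from the powers of smoothness and convexity. Those results do not concern monotone operators. Our space is built from the branches of a tree, in the spirit of James [10]. We use the dyadic splitting familiar from the Rademacher–Menshov theorem and a variant of Asplund's averaging [11]. The main new ingredient is the explicit monotone field of Lemma 3.3, whose bound does not depend on the height of the tree.

## 2. Preliminaries

**Definition 2.1.** A norm is *$r$-uniformly convex*, $r\ge2$, if its modulus of convexity is at least $c\varepsilon^r$ for some $c>0$. Let $\operatorname{cv}(E)$ be the infimum of those $r$ for which $E$ has an equivalent $r$-uniformly convex norm.

**Definition 2.2.** Let $\operatorname{mon}(E)$ be the infimum of those $p>0$ for which some bounded map $G$ from the closed unit ball of $E$ into $E^*$ satisfies $\langle x-y,Gx-Gy\rangle\ge c\|x-y\|^p$ with $c>0$.

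**Lemma 2.1** (Xu [1]). *If the norm is $r$-uniformly convex, then, for some $c>0$,*
$$\Big\|\frac{x+y}2\Big\|^r\le\frac{\|x\|^r+\|y\|^r}2-c\|x-y\|^r,$$
*and every selection of $J_r$ satisfies (1.2) with $p=r$.*

**Lemma 2.2** (Pisier [12]; Xu and Roach [13]). *A space is superreflexive if and only if $\operatorname{cv}(E)<\infty$. It then has an equivalent uniformly smooth norm $|\cdot|$ whose dual norm is $s$-uniformly convex for some $s\ge2$. The normalized duality map $J$ of $|\cdot|$ is single-valued, continuous, odd and positively homogeneous. For each $R>0$, there is $c_R>0$ with*
$$\langle x-y,Jx-Jy\rangle\ge c_R\|Jx-Jy\|^s\quad\text{whenever }\|x\|,\|y\|\le R.$$

**Lemma 2.3** (Browder [14]). *Let $C$ be a nonempty closed convex subset of a reflexive space, and let $A$ be monotone and hemicontinuous on $C$. Suppose that $C$ is bounded, or that $\langle x-x_0,Ax\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ in $C$, for some $x_0\in C$. Then $VI(C,A)\neq\emptyset$.*

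## 3. Main Results

Fix $q>2$ and put $\eta=2/q\in(0,1)$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $q$ and on fixed auxiliary exponents. We use the convention $0/0=0$.

Let $\mathcal T$ be the tree of finite words in $\{0,1\}$. Write $|\tau|$ for the length of $\tau$, and $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$. A *block of order $l\ge0$* is a set
$$b=\{\rho\succeq\sigma:\ |\rho|<|\sigma|+2^l\},\qquad\text{where }2^l\text{ divides }|\sigma|.$$
We write $o_b=\sigma$, $l_b=l$ and $b^\circ=b\setminus\{o_b\}$. The set $L_b$ of *leaves* consists of the longest words in $b$. The blocks of each fixed order partition $\mathcal T$. For $\mu\in\mathbb R^{L_b}$, put
$$\hat\mu(\rho)=\sum_{\omega\in L_b,\ \omega\succeq\rho}\mu(\omega)\quad(\rho\in b),\qquad \hat\mu=0\ \text{ off }b.$$
In particular, $\hat\delta_\omega$ is the indicator of the path from $o_b$ to the leaf $\omega$.

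**Definition 3.1.** Let $Z$ be the space of families $z=(z_b)$, with $z_b\in\mathbb R^{L_b}$, such that
$$\|z\|^2=\sum_b2^{\eta l_b}\|z_b\|_1^2<\infty.$$
Put $\Sigma z=\sum_b\hat z_b$. Let $E=E_q$ be the space $\Sigma(Z)$ of functions on $\mathcal T$, with the quotient norm.

Blocks of the same order are disjoint. Summing over the orders shows that $\Sigma z$ converges pointwise, that $\ker\Sigma$ is closed, and that, for every $d\ge0$,
$$\Big(\sum_{|\rho|=d}x(\rho)^2\Big)^{1/2}\le K_0\|x\|,\qquad K_0=\sum_{l\ge0}2^{-\eta l/2}.\tag{3.1}$$
Since $Z$ is an $\ell_2$-sum of finite-dimensional spaces, $E$ is separable and reflexive. Its dual norm is given by
$$\|\xi\|^2=\sum_b2^{-\eta l_b}\max_{\omega\in L_b}|\langle\hat\delta_\omega,\xi\rangle|^2.\tag{3.2}$$

Let $Z_+$ be the nonnegative cone of $Z$, and let $\mathcal K=Z_+\times Z_+\subset Z\oplus_2Z$. For $z=(z^+,z^-)$, put $\Lambda z=\Sigma z^+-\Sigma z^-$. Taking positive and negative parts shows that each $x\in E$ equals $\Lambda z$ for some $z\in\mathcal K$ with $\|z\|\le2\|x\|$.

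For a nonempty word $\tau$, let $2^{k(\tau)}$ be the largest power of two dividing $|\tau|$. Let $\tau^-$ be the prefix of $\tau$ of length $|\tau|-2^{k(\tau)}$, and let $b(\tau)$ be the block of order $k(\tau)$ with top $\tau$. If $\tau\in b^\circ$, then $k(\tau)<l_b$, $\tau^-\in b$ and $b(\tau)\subset b$.

If $\mu\ge0$, then $\hat\mu$ is nonincreasing along each path of $b$. For fixed $k$, the intervals $(|\tau^-|,|\tau|]$ belonging to one path are disjoint. Hence, for every $\omega\in L_b$,
$$\sum_{\tau\in b^\circ,\ \tau\preceq\omega,\ k(\tau)=k}\big(\hat\mu(\tau^-)-\hat\mu(\tau)\big)\le\|\mu\|_1.\tag{3.3}$$

Given nonnegative $\mu,\nu\in\mathbb R^{L_b}$, set $v=\hat\mu+\hat\nu$, $h=\hat\mu-\hat\nu$ and
$$e(\tau)=h(\tau)-\frac{v(\tau)}{v(\tau^-)}\,h(\tau^-),\qquad\tau\in b^\circ.$$
Define
$$D_k(\mu,\nu)=\sum_{\tau\in b^\circ,\ k(\tau)=k}e(\tau)^2\quad(0\le k<l_b),\qquad D_{l_b}(\mu,\nu)=h(o_b)^2.$$

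**Lemma 3.1.** *Let $0<\beta<\eta$. For all $z,w\in\mathcal K$,*
$$\|\Lambda z-\Lambda w\|^2\lesssim\sum_{b,\pm}2^{\eta l_b}\sum_{k=0}^{l_b}2^{-\beta(l_b-k)}D_k(z_b^\pm,w_b^\pm).$$

*Proof.* It suffices to treat one sign and finitely many blocks. Fix $b$, take $\mu=z_b^+$ and $\nu=w_b^+$, and put $a=h/v$. We claim that
$$h=a(o_b)\,v+\sum_{\tau\in b^\circ}\big(a(\tau)-a(\tau^-)\big)\,v\,1_{b(\tau)}.\tag{3.4}$$
Indeed, let $\rho\in b$. The words $\tau\in b^\circ$ with $\rho\in b(\tau)$ are exactly $\rho,\rho^-,\rho^{--},\dots$, stopping before $o_b$. So the right side telescopes at $\rho$ to $a(\rho)v(\rho)=h(\rho)$.

The function $v1_{b(\tau)}$ equals $\hat\lambda$, where $\lambda\ge0$ is the restriction of $v$ to $L_{b(\tau)}$ and $\|\lambda\|_1=v(\tau)$. Thus the term indexed by $\tau$ in (3.4) is represented in the block $b(\tau)$ by a vector of $\ell_1$-norm $|e(\tau)|$. The first term is represented in $b$ by a vector of norm $|h(o_b)|$.

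Adding these representations over $b$ gives $y\in Z$ with $\Sigma y=\Sigma z^+-\Sigma w^+$. A block $b'$ of order $k$ receives at most one contribution for each $l\ge k$, namely from the block of order $l$ that contains it. If its norm is $c_l$, the Cauchy–Schwarz inequality gives
$$2^{\eta k}\|y_{b'}\|_1^2\lesssim2^{\eta k}\sum_{l\ge k}2^{(\eta-\beta)(l-k)}c_l^2=\sum_{l\ge k}2^{\eta l}2^{-\beta(l-k)}c_l^2.$$
Summing over $b'$ proves the lemma. □

**Lemma 3.2.** *We have $\operatorname{cv}(E)=q$. Moreover, if $r<q$ and $d>0$, no bounded function $f$ on a ball of $E$ satisfies*
$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-d\|x-y\|^r\tag{3.5}$$
*throughout that ball.*

*Proof.* Let $b$ be the block of order $l$ whose top is the empty word, and put $n=2^l$. For $\sigma\in b$, let $u_\sigma=\hat\mu_\sigma$, where $\mu_\sigma$ is the uniform probability on the leaves extending $\sigma$. Then $\|u_\sigma\|\le n^{1/q}$.

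If $\sigma$ is not a leaf, then $u_\sigma=(u_{\sigma0}+u_{\sigma1})/2$. Also $(u_{\sigma0}-u_{\sigma1})(\sigma0)=1$, so $\|u_{\sigma0}-u_{\sigma1}\|\ge1/K_0$ by (3.1).

Suppose that (3.5) holds on the closed ball with center $x_0$ and radius $R$. Apply it to the points $x_0+Rn^{-1/q}u_\sigma$, average over each level, and add over the levels. This gives
$$(n-1)\,d\,(Rn^{-1/q}/K_0)^r\le\sup f-\inf f.$$
Letting $n\to\infty$ yields $r\ge q$. By Lemma 2.1, $\operatorname{cv}(E)\ge q$.

Now let $r>q$, and put $\vartheta=2/r<\eta$. Choose $\gamma>1$ and $\beta$ with $\vartheta\gamma<\beta<\eta$. Define nonnegative quadratic forms by
$$\psi_b(\mu)=\hat\mu(o_b)^2+\sum_{\tau\in b^\circ}2^{-\gamma(l_b-k(\tau))}\hat\mu(\tau)^2,\qquad\Psi(z)=\sum_{b,\pm}2^{\eta l_b}\psi_b(z_b^\pm).$$
Each level of $b$ contributes at most $\|\mu\|_1^2$ to $\sum\hat\mu(\tau)^2$, and $2^{l_b-k-1}$ levels of $b^\circ$ have $k(\tau)=k$. Since $\gamma>1$, we get $\Psi(z)\lesssim\|z\|^2$. Also $\Psi(z)\ge\|z\|^2$ on $\mathcal K$. Therefore
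$$\|x\|_r=\inf\{\Psi(z)^{1/2}:z\in\mathcal K,\ \Lambda z=x\}$$
is an equivalent norm on $E$.

We bound $D_k=D_k(\mu,\nu)$ in two ways. Put $\pi_\tau=v(\tau)/v(\tau^-)$. Among the words $\tau$ with given $\tau^-$ and $k(\tau)$, the numbers $\pi_\tau$ sum to at most one. Further, either $\tau^-=o_b$ or $k(\tau^-)>k(\tau)$. So the inequality $e(\tau)^2\le2h(\tau)^2+2\pi_\tau^2h(\tau^-)^2$ gives
$$D_k\le2\cdot2^{\gamma(l_b-k)}\psi_b(\mu-\nu).$$
Next, $|h(\tau)|\le v(\tau)$ and $|h(\tau^-)-h(\tau)|\le v(\tau^-)-v(\tau)$. Hence
$$|e(\tau)|=\big|(1-\pi_\tau)h(\tau)-\pi_\tau\big(h(\tau^-)-h(\tau)\big)\big|\le2(1-\pi_\tau)v(\tau).$$
It follows that $e(\tau)^2\le4v(\tau)(v(\tau^-)-v(\tau))$. Expanding the factor $v(\tau)$ as a sum over leaves and using (3.3), we obtain
$$D_k\le4\|\mu+\nu\|_1^2.$$
Both bounds also hold for $k=l_b$. Take their geometric mean with weights $\vartheta$ and $1-\vartheta$. Lemma 3.1, the choice $\vartheta\gamma<\beta$, and Hölder's inequality give
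$$\|\Lambda z-\Lambda w\|^2\lesssim\Psi(z-w)^\vartheta\,\|z+w\|^{2(1-\vartheta)},\qquad z,w\in\mathcal K.$$
If $\|x\|_r,\|y\|_r<1$, choose representatives $z,w\in\mathcal K$ with $\Psi(z),\Psi(w)\le1$. The parallelogram identity yields
$$\Big\|\frac{x+y}2\Big\|_r^2\le1-\frac14\Psi(z-w)\le1-c\|x-y\|_r^r$$
for a fixed $c>0$. Thus $\|\cdot\|_r$ is $r$-uniformly convex. □

From now on, $\beta=\eta/2$ and $\Theta=\sum_{j\ge1}2^{-\beta j}$. For nonnegative $\mu\in\mathbb R^{L_b}$, put $\pi_\tau(\mu)=\hat\mu(\tau)/\hat\mu(\tau^-)$. Define $g_b(\mu)\in\mathbb R^{L_b}$ by
$$\langle\nu,g_b(\mu)\rangle=\hat\mu(o_b)\hat\nu(o_b)+\sum_{\tau\in b^\circ}2^{-\beta(l_b-k(\tau))}\big(1-\pi_\tau(\mu)\big)\big(\hat\mu(\tau)\hat\nu(\tau^-)-\hat\mu(\tau^-)\hat\nu(\tau)\big).\tag{3.6}$$

**Lemma 3.3.** *The map $g_b$ is continuous and positively homogeneous on the nonnegative cone. For $\mu,\nu\ge0$:*

(i) $\langle\mu,g_b(\mu)\rangle=\|\mu\|_1^2$;

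(ii) $\|g_b(\mu)\|_\infty\le(1+\Theta)\|\mu\|_1$;

(iii) $\langle\mu-\nu,g_b(\mu)-g_b(\nu)\rangle\ge\sum_{k=0}^{l_b}2^{-\beta(l_b-k)}D_k(\mu,\nu)$.

*Proof.* The ratio $\pi_\tau(\mu)\in[0,1]$ can be discontinuous only where $\hat\mu(\tau^-)=0$, and there the factor multiplying it vanishes. So $g_b$ is continuous. Homogeneity and (i) are immediate from (3.6).

For (ii), take $\nu=\delta_\omega$. Only words $\tau$ with $\tau^-\preceq\omega$ contribute. Group them by $k=k(\tau)$ and $\sigma=\tau^-$. A group consists of all extensions of $\sigma$ by $2^k$ letters, and exactly one of these, say $\tau_\omega$, is a prefix of $\omega$.

If $\hat\mu(\sigma)=0$, the group contributes nothing. Otherwise $\sum_\tau\pi_\tau=1$ over the group, and its contribution is $2^{-\beta(l_b-k)}$ times
$$\hat\mu(\sigma)\Big[\Big(1-\sum_\tau\pi_\tau^2\Big)-(1-\pi_{\tau_\omega})\Big].$$
Since
$$0\le1-\sum_\tau\pi_\tau^2\le1-\pi_{\tau_\omega}^2\le2(1-\pi_{\tau_\omega}),$$
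this expression has absolute value at most $\hat\mu(\sigma)-\hat\mu(\tau_\omega)$. Sum over $\sigma$ using (3.3), and then over $k$, to obtain (ii).

For (iii), the first term of (3.6) contributes $D_{l_b}$. Fix $\tau\in b^\circ$, and write
$$x=\hat\mu(\tau^-),\quad x'=\hat\nu(\tau^-),\quad\pi=\pi_\tau(\mu),\quad\pi'=\pi_\tau(\nu).$$
The summand indexed by $\tau$ vanishes in $\langle\mu,g_b(\mu)\rangle$ and in $\langle\nu,g_b(\nu)\rangle$. Apart from its weight, its contribution to the left side of (iii) is therefore
$$-(1-\pi)xx'(\pi-\pi')-(1-\pi')xx'(\pi'-\pi)=xx'(\pi-\pi')^2.$$
On the other hand,
$$e(\tau)=\pi x-\pi'x'-\frac{\pi x+\pi'x'}{x+x'}(x-x')=\frac{2xx'}{x+x'}(\pi-\pi').$$
Since $4xx'\le(x+x')^2$, we get $e(\tau)^2\le xx'(\pi-\pi')^2$. This proves (iii). □

**Theorem 3.1.** *For every $q>2$, the space $E=E_q$ is separable and superreflexive, and $\operatorname{cv}(E)=q$. There exist an odd, positively homogeneous bijection $G:E\to E^*$ and constants $K\ge1$, $\alpha\in(0,1)$ such that, for all $x,y\in E$,*
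$$\langle x-y,Gx-Gy\rangle\ge\|x-y\|^2,\tag{3.7}$$
$$\|Gx-Gy\|\le K(\|x\|+\|y\|)^{1-\alpha}\|x-y\|^\alpha.\tag{3.8}$$

*Proof.* The first assertion follows from Lemmas 3.2 and 2.2. Take $|\cdot|$, $J$ and $s$ from Lemma 2.2. We construct $G$ in three steps.

**Step 1. A monotone map on $\mathcal K$.** Define $\mathbf g:\mathcal K\to(Z\oplus_2Z)^*$ by
$$\langle w,\mathbf gz\rangle=\sum_{b,\pm}2^{\eta l_b}\langle w_b^\pm,g_b(z_b^\pm)\rangle.$$
Lemmas 3.3 and 3.1 give
$$\langle z,\mathbf gz\rangle=\|z\|^2,\qquad\|\mathbf gz\|\lesssim\|z\|,\qquad\langle z-w,\mathbf gz-\mathbf gw\rangle\gtrsim\|\Lambda z-\Lambda w\|^2.\tag{3.9}$$
The map $\mathbf g$ is bounded on bounded sets and continuous in each block. Hence it is hemicontinuous.

**Step 2. Resolvents.** Let $0<\kappa\le1$ and $\xi\in E^*$. The operator $z\mapsto\kappa\mathbf gz+\Lambda^*(J\Lambda z-\xi)$ is monotone, hemicontinuous and coercive on $\mathcal K$. By Lemma 2.3, there is $z\in\mathcal K$ such that, with $x=\Lambda z$,
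$$\kappa\langle w-z,\mathbf gz\rangle\ge\langle\Lambda w-x,\xi-Jx\rangle,\quad\forall\,w\in\mathcal K.\tag{3.10}$$
Suppose that $y$ arises in the same way from $\zeta\in E^*$. Adding the two inequalities and using (3.9), we get
$$\langle x-y,\xi-\zeta\rangle\ge c\kappa\|x-y\|^2+\langle x-y,Jx-Jy\rangle,\tag{3.11}$$
where $c>0$ is independent of $\kappa$. Thus $P_\kappa\xi:=x$ is well defined. The map $P_\kappa$ is positively homogeneous. It is also odd, as one sees by interchanging $z^+$ and $z^-$.

Taking $w=0$ and $w=2z$ in (3.10) gives
$$\kappa\|z\|^2=\langle x,\xi-Jx\rangle=\langle x,\xi\rangle-|x|^2.$$
In particular, $\|x\|\lesssim\|\xi\|$.

Replacing $w$ by $z+w$ gives $\langle\Lambda w,\xi-Jx\rangle\le\kappa\langle w,\mathbf gz\rangle$ for all $w\in\mathcal K$. Each unit vector of $E$ is $\Lambda w$ for some $w\in\mathcal K$ with $\|w\|\le2$. Hence $\|\xi-Jx\|\lesssim\kappa\|z\|$. The preceding identity now yields $\|z\|\lesssim\|x\|$. We conclude that, uniformly in $\kappa$,
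$$\|P_\kappa\xi\|\lesssim\|\xi\|,\qquad\|\xi-JP_\kappa\xi\|\lesssim\kappa\|\xi\|.\tag{3.12}$$

**Step 3. Averaging.** Put $P=\sum_{j\ge0}4^{-j}P_{2^{-j}}$. Fix $\xi,\zeta\in E^*$, and let $d_j=\|P_{2^{-j}}\xi-P_{2^{-j}}\zeta\|$. By the Cauchy–Schwarz inequality and (3.11),
$$\|P\xi-P\zeta\|^2\le2\sum_j8^{-j}d_j^2\lesssim\langle P\xi-P\zeta,\xi-\zeta\rangle.\tag{3.13}$$
So $P$ is monotone and Lipschitz.

Suppose next that $\|\xi\|,\|\zeta\|\le1$ and $\xi\ne\zeta$. By (3.12), we can choose $j\ge0$ with $2^{-j}\gtrsim\|\xi-\zeta\|$ and
$$\|JP_{2^{-j}}\xi-JP_{2^{-j}}\zeta\|\ge\tfrac12\|\xi-\zeta\|.$$
All terms in the series for $\langle P\xi-P\zeta,\xi-\zeta\rangle$ are nonnegative. Keeping only the $j$-th and applying (3.11) and Lemma 2.2, we obtain
$$\langle P\xi-P\zeta,\xi-\zeta\rangle\gtrsim4^{-j}\|\xi-\zeta\|^s\gtrsim\|\xi-\zeta\|^{s+2}.\tag{3.14}$$
By homogeneity, $P$ is injective and $\langle P\xi,\xi\rangle\gtrsim\|\xi\|^2$ on $E^*$. Lemma 2.3, applied on $E^*$ to $\xi\mapsto P\xi-x$, shows that $P$ is onto.

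Let $G=P^{-1}$. Then $\|Gx\|\lesssim\|x\|$, and (3.13) gives (3.7) up to a constant. Put $\alpha=1/(s+1)$. To prove (3.8), we may assume by homogeneity that $\max\{\|Gx\|,\|Gy\|\}=1$. Then $\|x\|+\|y\|\gtrsim1$, and (3.14) gives $\|Gx-Gy\|\lesssim\|x-y\|^\alpha$. Multiplying $G$ by a constant completes the proof. □

**Remark 3.1.** The map $G$ is not a gradient, since its potential would satisfy (3.5) with $r=2$. Nor can one take $\alpha=1$. A Lipschitz map from a separable space into a reflexive one has a point of Gâteaux differentiability [15]. By (3.7), its derivative there would be a bounded coercive bilinear form, making $E$ isomorphic to a Hilbert space.

**Corollary 3.1.** *Let $E$ and $G$ be as in Theorem 3.1, and let $C\subset E$ be nonempty, closed and convex. For each $x\in E$, there is a unique $\Pi_Cx\in C$ such that*
$$\langle\Pi_Cx-y,Gx-G\Pi_Cx\rangle\ge0,\quad\forall\,y\in C.$$
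*Moreover, $\|\Pi_Cx-\Pi_Cy\|\le\|Gx-Gy\|$ for all $x,y\in E$.*

*Proof.* Existence follows from Lemma 2.3. Adding the defining inequalities at $x$ and $y$ and using (3.7), we get
$$\|\Pi_Cx-\Pi_Cy\|^2\le\langle\Pi_Cx-\Pi_Cy,Gx-Gy\rangle.$$
This gives both uniqueness and the estimate. □

**Corollary 3.2.** *As $E$ ranges over the nonzero superreflexive spaces, the pairs $(\operatorname{mon}(E),\operatorname{cv}(E))$ are exactly the pairs $(p,q)$ with $2\le p\le q<\infty$.*

*Proof.* Lemmas 2.1 and 2.2 give $\operatorname{mon}(E)\le\operatorname{cv}(E)<\infty$. Let $G$ be as in Definition 2.2, with exponent $t$. Dividing the segment from $0$ to a unit vector $x$ into $n$ equal parts gives $\langle x,Gx-G0\rangle\ge cn^{2-t}$. Hence $t\ge2$.

Next, suppose that all sums $S=\sum_{i\le n}\varepsilon_ix_i$ with $\varepsilon_i=\pm1$ lie in the unit ball. Let $S^i$ be $S$ with its $i$-th sign reversed. Averaging over the signs gives
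$$c\,2^t\sum_i\|x_i\|^t\le\sum_i\mathbb E\langle S-S^i,GS-GS^i\rangle=4\,\mathbb E\langle S,GS\rangle\le4\sup\|G\|.$$
If $E$ contains $\ell_p$ isometrically, the choice $x_i=n^{-1/p}e_i$ forces $t\ge p$.

Given $2\le p\le q$, take $E=E_q\oplus_2\ell_p$, where $E_2=\ell_2$ with $G$ the identity. Then $\operatorname{cv}(E)=q$ and $\operatorname{mon}(E)\ge p$. The map $G\oplus J_p$ shows that $\operatorname{mon}(E)\le p$. □

## 4. Application to Iterative Methods

Corollary 3.1 shows that generalized projections in $E_q$ are as stable as in a 2-uniformly convex space. We now show that this stability does not bring the corresponding rate of convergence. The argument adapts the resisting oracle of Nemirovski and Yudin [16], with local smoothing in the spirit of [17].

**Theorem 4.1.** *Let $E=E_q$ and $G$ be as in Theorem 3.1, let $B$ be the closed unit ball of $E$, and let $N\ge2$. Consider any deterministic method that evaluates an operator at adaptively chosen points $x_1,\dots,x_N\in B$ and returns $x_{N+1}\in B$. There is a continuous monotone $F:E\to E^*$ with $\sup\|F\|\le K_0$ such that, when the method is run on $A=G+F$, the unique point $x^*\in VI(B,A)$ satisfies*
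$$\|x_{N+1}-x^*\|\gtrsim N^{-1/q}(\log N)^{-1-1/q}.$$

*Proof.* For an integer $m\ge1$, let $n$ be the least power of two exceeding $2Nm$. Put
$$t=K^{-2}n^{-\eta},\qquad\delta=\frac t{14N}.$$
Since $1/\delta\le56K^2N^2m$, we can choose $m\lesssim\log N$ with $2^m\delta^2>(N+1)K_0^2$.

Starting from the empty word $\rho_0$, we choose words $\rho_1\preceq\dots\preceq\rho_{2N}$ with $|\rho_i|=im$. The word $\rho_i$ is chosen once the points $x_j$ with $j\le\min\{i,N+1\}$ are known, so that
$$|x_j(\rho_i)|\le\delta\quad\text{for all these }j.\tag{4.1}$$
By (3.1) and the choice of $m$, one of the $2^m$ extensions of $\rho_{i-1}$ has this property.

Let $\Delta$ be the probability simplex in $\mathbb R^{2N}$, and define
$$a_i(x)=-x(\rho_i)-3\delta i,\qquad f(x)=\max_{\lambda\in\Delta}\Big(\sum_i\lambda_ia_i(x)-\frac\delta2\|\lambda\|_2^2\Big).$$
The function $f$ is convex and continuously differentiable. Its gradient is $Fx=-\sum_i\lambda_i(x)e_{\rho_i}^*$, where $\lambda(x)$ is the maximizer and $e_\rho^*$ is evaluation at $\rho$. Thus $\|Fx\|\le K_0$.

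The maximizer has the form $\lambda_i=(a_i/\delta-\theta)_+$ for a scalar $\theta$. Since every $\lambda_j\le1$, it follows that $\lambda_i=0$ whenever $a_i\le a_j-\delta$ for some $j$. By (4.1), $a_i(x_j)\le a_j(x_j)-\delta$ for $i>j$. Hence $Fx_j$ depends only on $\rho_1,\dots,\rho_j$. The queries can therefore be answered during the construction, consistently with the final $F$.

Lemma 2.3 and (3.7) give a unique solution $x^*$. Let $y$ be $t$ times the indicator of a path of $n$ words that starts at the empty word and passes through $\rho_{2N}$. Then $\|y\|\le tn^{\eta/2}\le1$ and $f(y)\le-t$. By the variational inequality and the convexity of $f$,
$$f(x^*)\le f(y)+\langle y-x^*,Gx^*\rangle\le-t+K\|y\|\|x^*\|-\|x^*\|^2\le-t+\frac{K^2\|y\|^2}4\le-\frac{3t}4.$$
Also $a_i(x^*)\le f(x^*)+\delta/2$. Together with (4.1), this gives, for $N<i\le2N$,
$$x^*(\rho_i)-x_{N+1}(\rho_i)\ge\frac{3t}4-\Big(6N+\frac32\Big)\delta\ge\frac t4.$$

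Put $\xi=\sum_{i=N+1}^{2N}e_{\rho_i}^*$. These words lie on one path and have length less than $n$. So (3.2) gives
$$\|\xi\|^2\le\sum_{2^l\le n}2^{-\eta l}\,\frac n{2^l}\,4^l+\sum_{2^l>n}2^{-\eta l}n^2\lesssim n^{2-\eta}.$$
Consequently,
$$\|x^*-x_{N+1}\|\ge\frac{Nt}{4\|\xi\|}\gtrsim Nn^{-1-1/q}.$$
Since $n\lesssim N\log N$, the theorem follows. □

**Remark 4.1.** The exponent $1/q$ is sharp. Suppose that the space is $r$-uniformly convex, that $A$ is strongly monotone and bounded on $B$, and that $x^*$ is known within distance $R$. Mirror descent on the corresponding part of $B$ gives
$$\frac1N\sum_i\langle x_i-x^*,Ax_i\rangle=O(RN^{-1/r});$$
see [16, 18]. By strong monotonicity, the left side dominates the squared error of the average iterate. Thus $O(R^{-r})$ evaluations halve $R$, and restarting gives the error $O(N^{-1/r})$. In $E_q$, this applies for every $r>q$. In a 2-uniformly convex space, it gives $O(N^{-1/2})$.

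## 5. Conclusion

The inequalities (1.2) and (1.3) are equivalent for duality maps, but they separate once maps that are not gradients are allowed. A strongly monotone map, Hölder continuous on bounded sets, can exist in a space whose optimal power of convexity is any prescribed $q>2$. It provides the projection estimate of the case $p=2$, while the deterministic cost of solving bounded strongly monotone VIPs remains governed by $q$. We have not determined the best Hölder exponent $\alpha$, nor whether $E_q$ has an equivalent $q$-uniformly convex norm.
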